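# Online Learning of Partitions in Hedonic Games with Migration Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online learning model of coalition formation due to Cohen and Agmon [2024], a learner repeatedly partitions the agents that arrive and only then sees their preferences. That learner regroups agents for free. We charge one unit whenever an agent changes coalition, and determine how fast learning can then be. With $n$ agents and free regrouping, average regret $\varepsilon$ is reached in about $n/\varepsilon^2$ rounds. We prove that, for every small constant $\varepsilon$, it now takes $n^{2-\Theta(\varepsilon)}$ rounds. Over a long horizon $T$, the minimax regret against sequences of partitions that make $S$ moves is $\tilde\Theta(\sqrt{n(n+S)T})$, and one learner attains it for all $S$. The lower bounds are unconditional and hold with two coalitions and two arrivals per round. The upper bounds hold for all additively separable games. For arbitrary hedonic games with $q$ arrivals per round, the exponent is $2-\Theta(\varepsilon/q)$. Finally, for two coalitions and boundedly many arrivals, a polynomial-time learner reaches the Goemans–Williamson ratio in $\tilde O(n)$ rounds.

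## 1 Introduction

A large firm divides its employees into teams. Every day a few of them have to work together, and only in the evening does the manager find out who would have been better off in the same team and who in different ones. The manager can respond by transferring people, but each transfer means a handover and lost time. The firm would like to do as well, transfers included, as the best team structure in hindsight. How long must it wait?

*Hedonic games* [Drèze and Greenberg, 1980] are the standard model for such situations, and their online versions tend toward one of two extremes. In the model of Flammini *et al.* [2021], an assignment is never revised. Cohen and Agmon [2024] pointed out that agents discover their preferences by interacting, and proposed a model in which a *learner* partitions each round's arrivals before their preferences are revealed. They asked which *static* and *dynamic* regret is attainable. Revision is free in their model, and their rounding scheme redraws each present agent's coalition in every round.

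We answer their question when each revision has a price. Two known strategies frame the problem. A learner that ignores migrations reaches average regret $\varepsilon$ in $\tilde O(n/\varepsilon^2)$ rounds, but may move an agent in most rounds. A learner that treats each partition as an expert, and budgets $n$ moves for every change of expert, needs $\tilde O(n^2/\varepsilon^2)$ rounds. The second strategy looks wasteful when only two agents arrive at a time, since news about two agents should not require moving everyone.

Our main result (Corollary 1) is that it is nearly optimal, and that the possible saving depends on the accuracy. Against comparators that make $S$ moves, the number of rounds needed for average regret $\varepsilon$ is, up to logarithmic factors,

$$\frac{(n+S)\,n^{1-\Theta(\varepsilon/q)}}{\varepsilon^2}.$$

Here $q=2$ for additively separable games, and $q$ is the number of arrivals per round for arbitrary hedonic games. For the lower bound (Section 4), we use probabilistically checkable proofs to build preferences under which each new bit of information forces a mass migration, although one fixed partition is optimal throughout. For the upper bound (Section 5), we regularize by the entropy of a partition *restricted to a random sample of agents*. Section 6 shows that nearly linear learning time is restored if the learner settles for a $0.878$ fraction of the optimum.

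## 2 Related Work

Online coalition formation was studied through competitive analysis by Flammini *et al.* [2021], and by Bullinger and Romen [2023], who also allow coalitions to be dissolved. We extend the learning model of Cohen and Agmon [2024], but use none of their theorems. Movement costs appear in online graph partitioning [Avin *et al.*, 2020] and online clustering [Christou *et al.*, 2023; Coester *et al.*, 2026]. The guarantees there lose a multiplicative factor, whereas our main results concern additive regret.

With two arrivals, two coalitions and free migration, our problem is online Max-Cut. Its regret is $\Theta(\sqrt{nT})$, attained in polynomial time [Hazan *et al.*, 2012; Christiano, 2014]. Learning with a uniform cost per change of expert is also well understood [Kalai and Vempala, 2005; Geulen *et al.*, 2010; Altschuler and Talwar, 2018], and gives static regret $\tilde O(n\sqrt T)$ in our model. The matching lower bounds for experts use independent losses for all experts, which a game between two agents cannot supply. To our knowledge, the gap between $\sqrt{nT}$ and $n\sqrt T$ was open.

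Fleming and Yoshida [2024] and Yoshida and Zhang [2026] use probabilistically checkable proofs and locally testable codes to show that a small change of input can force a large change in an approximate solution. One such change costs our learner at most $n$. We need to force almost $n$ of them while the comparator stays fixed.

Both of our bounds borrow from the theory of *relaxed locally decodable codes*. The tree of encodings in Section 4 follows Ben-Sasson *et al.* [2006]; see also the nested codes of Kumar and Mon [2024]. Lemma 4 adapts the sampling arguments of Gur and Lachish [2021] and Goldberg *et al.* [2025; 2026]. Its choice of threshold and its use of Janson's inequality are from Goldberg *et al.* [2025], and a capped importance-weighted estimator is used by Goldberg *et al.* [2026]. Our contribution is to turn these static statements into an adversary and a learner whose guarantees match.

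## 3 Online Learning in Hedonic Games with Migration Costs

Let $N=[n]$ be the agents. As in the $k$-OP problem of Cohen and Agmon [2024], there are at most $k$ coalitions of unrestricted size, where $2\le k\le n$. An *assignment* $x\in[k]^n$ places agent $i$ in coalition $x_i$, and $\mathrm{ham}(x,x')$ counts the agents on which two assignments differ. The learner knows $n$, $k$ and $T$, and picks $x^0$ for free. At each time $t\in[T]$:

1. The adversary announces the set $N^t\subseteq N$ of arriving agents.
2. The learner picks $x^t$, which partitions $N^t$, and pays $\mathrm{ham}(x^{t-1},x^t)$.
3. The adversary reveals the preferences of the agents in $N^t$.
4. The learner pays their social cost $c_t(x^t)$.

The adversary is *oblivious*: it fixes all games in advance.

In an *additively separable hedonic game* (ASHG), agent $i\in N^t$ has disutility $d_i^t(j)$ for sharing a coalition with $j\in N^t$. We normalize by $\sum_{i\ne j}|d^t_i(j)|\le1$. After adding a constant that does not affect regret, the social cost is

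$$c_t(x)=\sum_{d_i^t(j)>0}d_i^t(j)\,\mathbb 1[x_i=x_j]+\sum_{d_i^t(j)<0}|d_i^t(j)|\,\mathbb 1[x_i\ne x_j].$$

In a *pair game*, two agents arrive and $d_i^t(j)=d_j^t(i)=\pm\frac12$. They are either *enemies*, who cost $1$ when together, or *friends*, who cost $1$ when apart. We also consider *arbitrary hedonic games*, in which each agent has any disutility for her coalition within $N^t$ and the total lies in $[0,1]$.

**Definition 1. (Local Costs)** *A cost function is $q$-local if it is given as $\sum_a\omega_ac_a$, where $\omega_a\ge0$, $\sum_a\omega_a\le1$, and each $c_a:[k]^n\to[0,1]$ depends on at most $q$ agents.*

ASHGs are 2-local however many agents arrive. Arbitrary hedonic games with at most $q$ arrivals are $q$-local.

The *path length* of a sequence $u^1,\dots,u^T$ is $\sum_{t\ge2}\mathrm{ham}(u^{t-1},u^t)$. The learner's regret is

$$\mathcal R(T,S)=\mathbb E\sum_{t=1}^T\big[c_t(x^t)+\mathrm{ham}(x^{t-1},x^t)\big]-\min_u\sum_{t=1}^Tc_t(u^t),$$

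where $u$ ranges over sequences of path length at most $S$. This is static regret for $S=0$ and dynamic regret otherwise. We write $\Lambda=\ln(2nkT)$, and a tilde hides powers of $\Lambda$.

**Remark 1.** *Naming the coalitions loses nothing. If the distance between two partitions is the least number of moves up to renaming, then any sequence of partitions can be named, step by step, so that $\mathrm{ham}$ equals this distance.*

## 4 Hardness of Learning with Few Migrations

The bound of this section holds for learners with unlimited computational power. We use two known results.

**Fact 1. (Codes [Spielman, 1996])** *There are an integer $C_0$ and a constant $\delta\in(0,1]$ such that, for every $s$, some map $E:\{0,1\}^s\to\{0,1\}^{C_0s}$ has the following properties. It has a circuit of size $O(s)$, each output begins with its input, and distinct outputs have relative Hamming distance at least $\delta$.*

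**Fact 2. (Short Assignment Testers [Ben-Sasson and Sudan, 2008; Dinur, 2007])** *For every $\delta'>0$ there is $\rho\in(0,\frac14]$ such that every Boolean circuit of size $s$, inputs included, has a 3CNF formula of size $s\,\mathrm{polylog}(s)$, in its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an assignment violates less than a $\rho$ fraction of the clauses, then its input part is within relative distance $\delta'$ of an accepted input.*

Fact 2 is usually stated for constraints of constant size. Converting them to clauses loses only constants. We apply it with $\delta'=\delta/8$.

**The formulas.** Fix an integer $2\le L\le\log_2n$ and a power of two $\kappa=2^\ell\le n$. Form a tree whose nodes of height $h\in\{0,\dots,L\}$ are the consecutive intervals of length $\kappa_h=2^{\lceil h\ell/L\rceil}$ that partition $[\kappa]$. The parent of a node is the interval one level up that contains it. Each node has at most $2n^{1/L}$ children.

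Each leaf $j$ has one Boolean variable $y_j$. Each internal node $v$ has a block $y_v$ of $C_0|v|$ variables. For a *message* $a\in\{0,1\}^\kappa$, the *intended values* are $y_j=a_j$ and $y_v=E(a|_v)$.

For a node $v$ with parent $v'$, consider the circuit that reads two strings of length $C_0|v'|$ and accepts if, for some message, the first is the intended value of $y_{v'}$ and the second is the intended value of $y_v$ repeated to that length. It has size $O(|v'|)$, since it can read $a|_{v'}$ from the first string and re-encode it. Let $F_v$ be its formula from Fact 2, with $y_{v'}$ and the repeated $y_v$ substituted for the inputs, and with fresh auxiliary variables. Let $F_0$ consist of $\kappa$ unit clauses requiring $\kappa$ further variables, the *followers*, to be true. We write every clause with three literals, allowing repetitions.

**The agents.** There is one agent per variable, two *slack* agents per clause, and two *anchors* $o,o'$. At height $h-1$ there are $\kappa/\kappa_{h-1}$ formulas of size $\kappa_h\,\mathrm{polylog}(n)$. So we use $\kappa n^{1/L}\mathrm{polylog}(n)$ agents, and can take

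$$\kappa\ge n^{1-1/L}/\mathrm{polylog}(n).\tag{1}$$

An assignment $x$ gives agent $i$ the truth value $y_i(x)=\mathbb 1[x_i=x_o]$. The *formulas of leaf $j$* are $F_0$ and the $L$ formulas $F_v$ on the path from $j$ to the root. A *random clause of $j$* is a uniform clause of a uniformly chosen formula of $j$. Let $\mathrm{viol}_j(x)$ be the probability that it is violated by $y(x)$.

**Lemma 1.** *If $\mathrm{viol}_j(x)$ and $\mathrm{viol}_j(x')$ are both less than $\rho/(L+1)$, and $y_j(x)\ne y_j(x')$, then $\mathrm{ham}(x,x')\ge\Delta:=\delta\kappa/2$.*

*Proof.* Under $x$, less than a $\rho$ fraction of each formula of $j$ is violated. So for each non-root node $v$ on the path, $y_v$ and its parent's block are both within relative distance $\delta/4$ of the intended values of a common message. A block is that close to at most one intended value. Hence the root block is within $\delta/4$ of some $E(a)$ with $a_j=y_j(x)$. The same holds for $x'$ with a message $a'\ne a$. The two root blocks therefore differ in at least $\delta C_0\kappa/2\ge\Delta$ positions.

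If $x_o=x'_o$, each such position is an agent whose coalition differs. If $x_o\ne x'_o$, then by $F_0$ at least $\kappa/2\ge\Delta$ followers are with $o$ in both assignments, and their coalitions differ. □

For a message $a$, extend the intended values so that all formulas are satisfied. For each clause, choose truth values for its slack agents whose sum is one less than the number of true literals. Let $u_a$ put $o$ and all true agents in coalition 1, and everyone else in coalition 2.

Call a function *additive* if it has the form $w_0+\sum_{\{i,i'\}}w_{ii'}\mathbb 1[x_i=x_{i'}]$, and call $\sum|w_{ii'}|$ its *weight*. The next lemma expresses clauses in this form for any $k$.

**Lemma 2.** *There is an absolute constant $M\ge1$ such that each clause has an additive function $G$ of weight at most $M$ with $G(u_a)=0$ for all $a$, and $G(x)\ge\mathbb 1[y(x)\text{ violates the clause}]$ for all $x$.*

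*Proof.* Let $Z$ consist of the clause's variables and slack agents, so $|Z|\le5$. Put

$$P(x)=6\cdot\mathbb 1[x_o=x_{o'}]+\sum_{i\in Z}\big(1-\mathbb 1[x_i=x_o]-\mathbb 1[x_i=x_{o'}]\big).$$

This is a nonnegative integer. It is zero exactly when the anchors are apart and each agent of $Z$ is with one of them. In that case $y_iy_{i'}=\frac12(\mathbb 1[x_i=x_{i'}]+y_i+y_{i'}-1)$ for all $i,i'\in Z$.

Let $l_1,l_2,l_3$ be the literals and $z_1,z_2$ the slack values. Expand $(l_1+l_2+l_3-1-z_1-z_2)^2$ and substitute the identity above. This gives an additive function $Q$, with $|Q|\le M_0$ for an absolute constant $M_0$. When $P=0$, $Q$ equals the square, which vanishes at $u_a$ and is at least $1$ if the clause is violated. So $G=Q+(M_0+1)P$ works. □

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds for pair games (with $q=2$), and for arbitrary hedonic games with at most $q\ge2$ arrivals. For all $n\ge C$, $k$, $T$, $S$ and integers $2\le L\le\log_2n$, every learner has, on some sequence of games,*

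$$\mathcal R(T,S)\ge c_0\min\Big\{T,\ \frac{qT}{L},\ \frac{\sqrt{n(n+S)T}}{n^{1/L}\log^Cn}\Big\}.$$

*Proof.* For each leaf $j$ and bit $\beta$, we construct a function $\varphi_{j,\beta}\ge0$ and a random game. They will have the following properties for some $\gamma\le\frac12$ with $\gamma=\Omega(\min\{1,q/L\})$.

- **(P1)** $\varphi_{j,\beta}(u_a)=\gamma\,\mathbb 1[a_j\ne\beta]$.
- **(P2)** If $\varphi_{j,0}(x)<\gamma$ and $\varphi_{j,1}(x')<\gamma$, then $\mathrm{ham}(x,x')\ge\Delta$.
- **(P3)** Each fixed $x$ has expected cost $\theta_{j,\beta}+\varphi_{j,\beta}(x)/2$, where $\theta_{j,\beta}$ does not depend on $x$. Given the set of arrivals, the expected costs of any two assignments differ by at most $\frac12$.

*Pair games.* Let $\bar G_j$ be the expectation of $G$ over a random clause of $j$. Set

$$\gamma=\frac{\rho}{2M(L+1)},\qquad\varphi_{j,\beta}(x)=\frac{\bar G_j(x)}{2M}+\gamma\,\mathbb 1[y_j(x)\ne\beta].$$

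Lemmas 1 and 2 give (P1) and (P2). This function is additive of weight at most $1$; let $w_e$ be its coefficients. The pair $e$ arrives with probability $|w_e|$. Its members are enemies with probability $\frac34$ if $w_e>0$ and with probability $\frac14$ if $w_e<0$, and are friends otherwise. With the remaining probability we play a *neutral* game, in which the anchors are friends or enemies with equal probability. This gives (P3).

*Arbitrary games.* For $q<5$, use pair games. Otherwise draw $m=\lfloor(q-2)/3\rfloor$ independent random clauses of $j$. Their variables arrive together with $y_j$ and $o$. Only $o$ has nonzero disutility, namely

$$\tfrac14\mathbb 1[\text{some drawn clause is violated}]+\tfrac\gamma2\mathbb 1[y_j\ne\beta],\qquad\gamma=\tfrac12\Big(1-\big(1-\tfrac\rho{L+1}\big)^m\Big).$$

This depends only on the coalition of $o$, and lies in $[0,\frac12]$. Properties (P1)–(P3) hold with $\varphi_{j,\beta}=\frac12(1-(1-\mathrm{viol}_j)^m)+\gamma\mathbb 1[y_j\ne\beta]$.

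*One block.* Let $B=\lfloor\Delta/(2\gamma)\rfloor$, which is at least $\Delta/(4\gamma)$ for large $n$. A *block* for leaf $j$ draws a uniform bit $\beta$ and plays $b\le B$ independent games for $(j,\beta)$. The *excess* of a player is its cost in the block minus $b\theta_{j,\beta}$.

By (P3), moving after seeing the arrivals saves at most $\frac12$. So, given $\beta$ and the history before the block,

$$\mathbb E\big[c_t(x^t)+\tfrac12\mathrm{ham}(x^{t-1},x^t)\big]\ge\theta_{j,\beta}+\tfrac12\mathbb E\,\varphi_{j,\beta}(x^{t-1}).$$

The learner's expected excess is therefore at least

$$\tfrac12\,\mathbb E\sum_{t\text{ in the block}}\big[\varphi_{j,\beta}(x^{t-1})+\mathrm{ham}(x^{t-1},x^t)\big]\ge0.\tag{2}$$

The assignment held before the block is independent of $\beta$. By (P2), for at least one value of $\beta$ it is at distance at least $\Delta/2$ from $\{\varphi_{j,\beta}<\gamma\}$. For that value, either every $\varphi_{j,\beta}(x^{t-1})$ is at least $\gamma$, or the learner makes at least $\Delta/2\ge\gamma b$ moves. In both cases the sum in (2) is at least $\gamma b$. Averaging over $\beta$, the learner's expected excess is at least $\gamma b/4$. Given $\beta$, the expected excess of $u_a$ is $\frac{\gamma b}2\mathbb 1[a_j\ne\beta]$.

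*The whole sequence.* We use $\lfloor S/n\rfloor+1$ consecutive periods, so the comparator may use a different $u_a$ in each. A *slot* is a pair of a period and a leaf. The number of slots is $U\ge\kappa(n+S)/(2n)$.

If $T\le UB$, cover the $T$ rounds with at most one block per slot. The comparator sets each $a_j$ to the bit of its slot and has zero expected excess. The expected regret is at least $\gamma T/4$.

If $T>UB$, give each slot $s=\lfloor T/(UB)\rfloor\ge T/(2UB)$ independent blocks of length $B$, and make the remaining rounds neutral. The comparator sets each $a_j$ to the majority bit of its slot. A sum of $s$ random signs has expected absolute value at least $\sqrt{s/2}$, so the majority is wrong in at most $s/2-\sqrt{s/8}$ blocks in expectation. The expected regret is at least

$$U\cdot\frac{\gamma B}{2}\sqrt{\frac s8}\ \ge\ \frac\gamma8\sqrt{UBT}\ \ge\ \frac1{16}\sqrt{\gamma\Delta UT}.$$

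By (1), this is at least the third term of the claim for a suitable $C$. In both cases, some fixed sequence of games attains the expectation. □

**Remark 2.** *Theorem 1 also constrains the model in which migration is free. For small constant $\varepsilon$ and some $T=n^{2-O(\varepsilon)}$, any learner that guarantees static regret $\varepsilon T$ there can be forced to reassign the average agent $n^{1-O(\varepsilon)}$ times.*

## 5 Sampled Online Partitions

We now match Theorem 1 for all $q$-local costs. Our basic tool is the shrinking dartboard algorithm of Geulen *et al.* [2010], in the following form.

**Lemma 3.** *Suppose $M$ experts have losses in $[0,D]$ that are fixed in advance, and changing expert costs at most $D$. For $\eta\in(0,\frac12]$, some algorithm has expected total cost at most $(1+3\eta)L^*+2D\ln M/\eta$, where $L^*$ is the least total loss of an expert.*

*Proof.* Start with unit weights, and multiply an expert's weight by $1-\eta l/D$ when it loses $l$. Keep the current expert with that same probability, and otherwise redraw in proportion to the new weights. By induction, the current expert is distributed in proportion to the weights.

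Let $\bar L$ be the expected total loss. The final total weight lies between $e^{-(\eta+\eta^2)L^*/D}$ and $Me^{-\eta\bar L/D}$. Hence $\bar L\le(1+\eta)L^*+D\ln M/\eta$. Redraws cost at most $\eta\bar L$ in expectation. □

The *basic learner* applies Lemma 3 to the at most $e^{(n+S)\Lambda}$ sequences of path length at most $S$. Each sequence is charged its social cost and its own moves, and $D=2n$. This gives

$$\mathcal R(T,S)\le3\eta T+5n(n+S)\Lambda/\eta.\tag{3}$$

To do better, we divide time into *epochs* long enough to pay for one complete regrouping. Within an epoch, a few very active agents can be relearned from scratch. We show that the effect of all the others can be estimated from a small random sample of them.

Fix $q\ge2$ and $\varepsilon\in(0,\frac12]$, and set

$$B=\lceil n/\varepsilon\rceil,\quad J=\lceil q/\varepsilon\rceil,\quad\lambda=n^{1/(2J+2)},\quad r=2q\lambda^J,\quad p=\frac{8q\Lambda}{\varepsilon^2\lambda}.$$

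Assume for now that $p\le1$ and $B\le T$. An epoch has $B$ rounds. A *script* is a list of instructions of the form "in round $\tau$ of the epoch, put agent $i$ in coalition $l$". Instructions for the same round are executed in list order.

Let $f(x,\sigma)$ be the average social cost in the epoch when we start from $x$ and follow $\sigma$. Let $f_s(x)$ be its minimum over scripts with at most $s$ instructions. Let $R\subseteq N$ contain each agent independently with probability $p$, and let $x_R$ be the restriction of $x$ to $R$.

**Lemma 4.** *The games of an epoch determine a function $g$ with values in $[0,1]$ such that, for every $x$,*

$$f_r(x)-2\varepsilon\le\mathbb E_R\,g(R,x_R)\le f_\lambda(x)+\varepsilon.$$

*Proof.* Write $f=\sum_a\omega_ac_a$ with $\sum_a\omega_a\le1$, where the term $c_a\in[0,1]$ depends on a set $N_a$ of at most $q$ agents in a single round. Let $w_i=\sum_{a:i\in N_a}\omega_a$, so that $\sum_iw_i\le q$. The *level* of $i$ is the integer $l\ge0$ with $\lambda^{-l-1}<w_i\le\lambda^{-l}$, and is infinite if $w_i=0$.

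*Choosing a threshold.* Call $a$ *crowded at* an integer $\theta\ge1$ if, for some $j\ge1$, at least $j$ agents of $N_a$ have levels in $\{\theta,\dots,\theta+j-1\}$. A term is crowded at no more than $q$ integers. To see this, take the least such integer and its interval, then the least one beyond that interval, and so on. These intervals are disjoint and cover all the integers in question. Each contains the levels of at least as many agents of $N_a$ as its length.

So for some $\theta\in[J]$ the crowded terms have total weight at most $q/J\le\varepsilon$. Delete them and call the remaining sum $f'$, so that $f-\varepsilon\le f'\le f$. From now on, $a$ ranges over the remaining terms.

Let $H$ be the set of agents of level below $\theta$. Then $|H|\le q\lambda^\theta$. Let $P_a=N_a\setminus H$, and list its agents as $i_1,i_2,\dots$ by increasing level. Since $a$ is not crowded,

$$w_{i_j}\le\lambda^{-\theta-j}.\tag{4}$$

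*The estimator.* Let $\Sigma$ be the set of scripts that have at most $2q\lambda^\theta\le r$ instructions, mention only agents of $H$, and place every agent of $H$ in the first round. There are $nkB$ possible instructions, so $\ln(|\Sigma|+1)\le2q\lambda^\theta\Lambda$. With $I_a=\mathbb 1[P_a\subseteq R]$, define

$$Z_\sigma=\sum_a\omega_ap^{-|P_a|}I_a\,c_a(x,\sigma),\qquad g=\min\Big\{1,\min_{\sigma\in\Sigma}Z_\sigma\Big\}.$$

Each $Z_\sigma$ depends only on $(R,x_R)$, and $\mathbb EZ_\sigma=f'(x,\sigma)$.

*Upper bound.* Let $\sigma_0$ attain $f_\lambda(x)$. Let $\sigma\in\Sigma$ first place $H$ as in $x$ and then follow the instructions of $\sigma_0$ that concern $H$. The omitted instructions affect a term only if $P_a$ contains one of at most $\lambda$ agents. By (4), these terms have total weight at most $\lambda\cdot\lambda^{-2}\le\varepsilon$. Thus $\mathbb Eg\le f'(x,\sigma)\le f_\lambda(x)+\varepsilon$.

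*Lower bound.* For each $a$, group the terms $a'$ with $P_a\cap P_{a'}\ne\emptyset$ by the largest $j$ such that $i_j\in P_{a'}$. In group $j$ the intersection has size at most $j$. By (4) and $p\lambda\ge2$,

$$V:=\sum_{a,a':\,P_a\cap P_{a'}\ne\emptyset}\omega_a\omega_{a'}p^{-|P_a\cap P_{a'}|}\le\lambda^{-\theta}\sum_{j\ge1}(p\lambda)^{-j}\le\frac{2\lambda^{-\theta}}{p\lambda}.$$

We now follow Janson [1990]. Fix $\sigma$, write $Z=Z_\sigma=\sum_az_aI_a$, and let $\psi(s)=\mathbb Ee^{-sZ}$ for $s\ge0$. Let $Y_a$ be the part of $Z$ from terms $a'$ with $P_a\cap P_{a'}\ne\emptyset$. Then $Z-Y_a$ is independent of $I_a$. Harris's inequality, which says that decreasing functions of independent bits are positively correlated, gives

$$\mathbb E[e^{-sZ}\mid I_a=1]\ge\mathbb E[e^{-sY_a}\mid I_a=1]\;\mathbb Ee^{-s(Z-Y_a)}\ge\big(1-s\,\mathbb E[Y_a\mid I_a=1]\big)\psi(s).$$

Multiplying by $z_a\Pr[I_a=1]$ and summing over $a$ gives $-\psi'(s)\ge(\mathbb EZ-sV)\psi(s)$. Hence $\mathbb Ee^{s(\mathbb EZ-Z)}\le e^{s^2V/2}$. The maximal inequality for variables with such moment bounds yields

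$$\mathbb E\max\Big\{0,\max_{\sigma\in\Sigma}\big(f'(x,\sigma)-Z_\sigma\big)\Big\}\le\sqrt{2V\ln(|\Sigma|+1)}\le\sqrt{\frac{8q\Lambda}{p\lambda}}=\varepsilon.$$

As $f'\le1$, we obtain $\mathbb Eg\ge\min_{\sigma\in\Sigma}f'(x,\sigma)-\varepsilon\ge f_r(x)-2\varepsilon$. □

### 5.1 One Algorithm for Static and Dynamic Regret

By Lemma 4, the quality of a starting assignment is visible on about $pn$ agents. We choose a regularizer that pays only for those agents.

Let $K=\lfloor T/B\rfloor$. A *plan* $\xi=(\xi^1,\dots,\xi^K)$ is a sequence of assignments, one per epoch. Let $\nu$ be the law of a sequence in $[k]^K$ that starts uniformly and, at each step, is redrawn uniformly with probability $1/K$. For a distribution $\mu$ over plans, let $\mu_R$ be its marginal on the agents of $R$. With $g_j$ the function of Lemma 4 for epoch $j$, define

$$\Psi(\mu)=\mathbb E_R\,\mathrm{KL}\big(\mu_R\,\|\,\nu^{\otimes R}\big),\qquad G_j(\mu)=\mathbb E_{\xi\sim\mu}\mathbb E_R\,g_j(R,\xi^j_R).$$

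We identify a plan with the point mass on it.

> **Algorithm 1: Learning with Sampled Entropy**
>
> For each epoch $j\in[K]$:
>
> 1. Choose $\mu_j$ minimizing $\varepsilon\sum_{i<j}G_i(\mu)+\Psi(\mu)$.
> 2. Draw $\xi\sim\mu_j$ and move to the assignment $\xi^j$.
> 3. During the epoch, run Lemma 3 with $\eta=\varepsilon$ and $D=2r$. The experts are the scripts with at most $r$ instructions, started from $\xi^j$ and charged their social cost and their own moves.
>
> Make no moves after the last epoch.

**Lemma 5.** *Suppose $T\ge16q\Lambda^2\varepsilon^{-5}n(n+S)/\lambda$. If $p\le1$, Algorithm 1 has $\mathcal R(T,S)\le12\varepsilon T$. If $p>1$, so does the basic learner with $\eta=\varepsilon$.*

*Proof.* The hypothesis says that $T\ge2pn(n+S)\Lambda/\varepsilon^3$. If $p>1$, the claim follows from (3). So let $p\le1$. Since $B\le2n/\varepsilon$ and $p\ge1/\lambda\ge1/n$, the hypothesis gives

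$$\max\{B,\ BS/\lambda,\ Bp(n+S)\Lambda/\varepsilon\}\le\varepsilon T.\tag{5}$$

*Within an epoch.* From $p\le1$ we get $\lambda^2\ge64q^2\Lambda/\varepsilon^2$, so $r^2\Lambda\le\varepsilon^2n/16$. There are at most $e^{r\Lambda}$ experts in Step 3, and any two are always within distance $2r$. From a starting assignment $x$, Step 3 therefore has expected cost at most

$$(1+3\varepsilon)(Bf_r(x)+r)+4r^2\Lambda/\varepsilon\le Bf_r(x)+4\varepsilon B.$$

Step 2 costs at most $n\le\varepsilon B$. By Lemma 4, epoch $j$ costs at most $B(G_j(\mu_j)+7\varepsilon)$ in expectation.

*Across epochs.* Let $\hat\mu$ be the law of $(R,\xi_R)$, where $\xi\sim\mu$ is independent of $R$. These laws form a compact convex set. The regularizer $\Psi(\mu)$ is the relative entropy of $\hat\mu$ with respect to a fixed law. By Pinsker's inequality, it is 1-strongly convex in $\hat\mu$ for the $\ell_1$ norm. Each $G_j$ is linear in $\hat\mu$ with coefficients in $[0,1]$, and hence 1-Lipschitz. The standard bound for following the regularized leader [Shalev-Shwartz, 2012, Theorem 2.11] gives, for every plan $\xi$,

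$$\sum_jG_j(\mu_j)\le\sum_jG_j(\xi)+\varepsilon K+\Psi(\xi)/\varepsilon.$$

A sequence in $[k]^K$ with $s$ changes has $\nu$-probability at least $(ek)^{-1}(kK)^{-s}\ge e^{-(1+s)\Lambda}$. Each agent is in $R$ with probability $p$. So $\Psi(\xi)\le p(n+S)\Lambda$ whenever $\xi$ has path length at most $S$.

*The comparator.* Let $u$ have path length at most $S$, and let $\xi^j$ be its assignment in the first round of epoch $j$. This plan also has path length at most $S$. In all but at most $S/\lambda$ epochs, $u$ makes at most $\lambda$ moves. In those epochs, Lemma 4 bounds $G_j(\xi)$ by the average cost of $u$ plus $\varepsilon$. In the others, $G_j(\xi)\le1$. Fewer than $B$ rounds follow the last epoch. Altogether, by (5),

$$\mathcal R(T,S)\le9\varepsilon KB+Bp(n+S)\Lambda/\varepsilon+BS/\lambda+B\le12\varepsilon T.\qquad\square$$

**Theorem 2.** *For all $n,k,T$ and $q\ge2$, there is one learner that satisfies the following on every sequence of $q$-local costs, for all $S\ge0$ and $\varepsilon\in(0,\frac12]$. The implied constants are absolute.*

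*(a) $\mathcal R(T,S)=O\big(\sqrt{n(n+S)T\Lambda}\big)$.*

*(b) $\mathcal R(T,S)=O(\varepsilon T)$ whenever $T\ge32q\Lambda^2\varepsilon^{-5}(n+S)\,n^{1-\varepsilon/(3q)}$.*

*Proof.* If $T<4n$, never moving satisfies (a), and (b) is vacuous. Otherwise, simulate a pool of $O(\Lambda^2)$ learners. It contains a learner that never moves, the basic learners, and the instances of Algorithm 1 with $p\le1$ and $B\le T$. Here $S$ ranges over $0$ and the powers of two up to $2nT$, and $\eta,\varepsilon$ range over the powers of two in $[\frac1{2T},\frac12]$.

No path length exceeds $nT$, so we may assume $S\le nT$. By (3), some basic learner satisfies (a), unless the bound is $\Omega(T)$, in which case never moving does. Since $2J+2\le3q/\varepsilon$, we have $\lambda\ge n^{\varepsilon/(3q)}$. Rounding $S$ and $\varepsilon$ up, Lemma 5 shows that some member of the pool satisfies (b).

Condition on the randomness of the pool and treat its members as experts, each charged its social cost and its moves. Apply Lemma 3 with $D=2n$ and $\eta=\sqrt{n/T}$. The comparator costs at most $T$. So if a member has regret at most $\mathcal R_0\ge0$, the combined learner has regret at most $3\mathcal R_0+O(\sqrt{nT}\ln\Lambda)$. The last term is absorbed in both (a) and (b). □

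**Corollary 1.** *There are absolute constants $c_1,c_2,C,\varepsilon_0>0$ such that the following holds for $n\ge C$ and every $k$. Consider pair games or all ASHGs (with $q=2$), or all hedonic games with at most $q\ge2$ arrivals. The minimax regret is*

$$\tilde\Theta\Big(\min\big\{T,\sqrt{n(n+S)T}\big\}\Big).$$

*For every $\varepsilon\le\varepsilon_0$, it exceeds $\varepsilon T$ if $T\le\dfrac{(n+S)\,n^{1-c_1\varepsilon/q}}{\varepsilon^2\log^Cn}$, and it is at most $\varepsilon T$ if $T\ge\dfrac{C\Lambda^5(n+S)\,n^{1-c_2\varepsilon/q}}{\varepsilon^2}$.*

*Proof.* The first claim follows from Theorem 2(a), the option of never moving, and Theorem 1 with $L=\lfloor\log_2n\rfloor$.

For the second, let $\varepsilon\le c_0/2$ and take $L=\min\{\lfloor c_0q/(2\varepsilon)\rfloor,\lfloor\log_2n\rfloor\}$ in Theorem 1. Then $c_0T$ and $c_0qT/L$ are at least $2\varepsilon T$. Also $n^{1/L}\le4n^{4\varepsilon/(c_0q)}$, so the third bound exceeds $\varepsilon T$ in the stated range.

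For the third, suppose first that $q/\varepsilon\le\ln n$. Then $q/\varepsilon^3\le\Lambda^3$, and we apply Theorem 2(b) with $\varepsilon$ divided by a constant. Otherwise $n^{\varepsilon/q}\le e$, and Theorem 2(a) suffices. □

## 6 Randomized Rounding with Few Migrations

The learner of Theorem 2 does not run in polynomial time, and Remark 3 shows that this is unavoidable. We now give an efficient learner that accepts a constant-factor loss. Like that of Cohen and Agmon [2024], it rounds a fractional solution. It uses the same random choice in every round, which keeps migrations rare.

Let $k=2$ and name the coalitions $\pm1$. The *satisfaction* $s_t(x)=\sum_{i\ne j}|d_i^t(j)|-c_t(x)$ is the total weight of the preferences that $x$ respects. Let $\mathcal E$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For $X\in\mathcal E$, put

$$s_t(X)=\tfrac12\sum_{i\ne j}\big(|d_i^t(j)|-d_i^t(j)X_{ij}\big)\in[0,1],$$

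so that $s_t(xx^\top)=s_t(x)$. We regularize by matrix entropy, as do Hazan *et al.* [2012].

**Mechanism 1. (One Hyperplane)** *Let $X^t$ maximize $\eta\sum_{\tau<t}s_\tau(X)-\mathrm{tr}(X\ln X)$ over $\mathcal E$. Let the unit vectors $v_i^t$ be the rows of $V^t=(X^t)^{1/2}$. Draw one standard Gaussian vector $\zeta$, and set $x_i^0=\mathrm{sign}\langle v_i^1,\zeta\rangle$. At time $t$, each arriving agent $i$ joins coalition $\mathrm{sign}\langle v_i^t,\zeta\rangle$. Absent agents stay where they are.*

**Theorem 3.** *Let $\alpha_{GW}\approx0.878$ be the Goemans–Williamson constant. On ASHGs with at most $m$ arrivals per round, Mechanism 1 with $\eta=(n^2/(mT^2))^{1/3}$ runs in polynomial time and satisfies*

$$\mathbb E\sum_t\big[s_t(x^t)-\mathrm{ham}(x^{t-1},x^t)\big]\ge\alpha_{GW}\max_x\sum_ts_t(x)-O\big((mn)^{1/3}T^{2/3}\Lambda\big).$$

*Proof.* Each $X^t$ is positive definite, because at a singular matrix the entropy has infinite slope toward the identity. For $t<t'$, adding the first-order optimality conditions at $X^t$ and $X^{t'}$ gives

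$$\mathrm{tr}\big((X^{t'}-X^t)(\ln X^{t'}-\ln X^t)\big)\le\eta\sum_{t\le\tau<t'}\big(s_\tau(X^{t'})-s_\tau(X^t)\big)\le\eta(t'-t).$$

Let $(a_i,e_i)$ and $(b_j,e'_j)$ be the eigenpairs of the two matrices. The left side equals $\sum_{i,j}\langle e_i,e'_j\rangle^2(a_i-b_j)(\ln a_i-\ln b_j)$. Similarly, $\|V^{t'}-V^t\|_F^2=\sum_{i,j}\langle e_i,e'_j\rangle^2(\sqrt{a_i}-\sqrt{b_j})^2$. Since $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$,

$$\|V^{t'}-V^t\|_F^2\le\eta(t'-t)/4.\tag{6}$$

*Satisfaction.* By (6), each entry of $X^t$ changes by at most $\sqrt\eta$ per round, so $s_t(X^{t+1})-s_t(X^t)\le\sqrt\eta$. On $\mathcal E$, the regularizer $\mathrm{tr}(X\ln X)$ lies in $[0,n\ln n]$. The be-the-leader inequality [Kalai and Vempala, 2005] then gives

$$\sum_ts_t(X^t)\ge\max_x\sum_ts_t(x)-\frac{n\ln n}\eta-T\sqrt\eta.$$

A random hyperplane separates unit vectors at angle $\phi$ with probability $\phi/\pi\ge\alpha_{GW}(1-\cos\phi)/2$ [Goemans and Williamson, 1995]. Negating one vector gives the corresponding bound for keeping them together. As $X^t$ is independent of $\zeta$, we have $\mathbb Es_t(x^t)\ge\alpha_{GW}s_t(X^t)$.

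*Migrations.* Suppose $i$ arrives at time $t'$ and last arrived at time $t$, with $t=1$ for a first arrival. She moves with probability at most $\frac12\|v_i^{t'}-v_i^t\|$. Let $D=\lfloor\log_2T\rfloor+1$. As in the Rademacher–Menshov argument, split $[t,t')$ into at most $2D$ dyadic intervals. Each agent uses each dyadic interval at most once. By Cauchy–Schwarz and (6),

$$\sum_{\text{arrivals}}\|v_i^{t'}-v_i^t\|^2\le2D\sum_{\text{dyadic }[a,b)\subseteq[1,T)}\|V^b-V^a\|_F^2\le D^2\eta T/2.$$

There are at most $mT$ arrivals. By Cauchy–Schwarz again, the expected number of moves is at most $DT\sqrt{m\eta}$. The choice of $\eta$ gives the stated bound.

Finally, $X^t$ maximizes a strongly concave function over $\mathcal E$, and the matrix square root is Hölder continuous. So the vectors $v_i^t$ can be computed to any inverse-polynomial accuracy in polynomial time, which changes the bound by $O(1)$. □

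**Remark 3.** *No polynomial-time learner attains a ratio $\alpha>\alpha_{GW}$ with additive term $\mathrm{poly}(n)T^{1-\Omega(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Given a graph, present independent uniform edges as enemies. Then $s_t(x^t)-\mathrm{ham}(x^{t-1},x^t)\le s_t(x^{t-1})$, whose conditional expectation is the fraction of edges cut by $x^{t-1}$. For a large polynomial $T$, the best assignment visited is thus an $(\alpha-o(1))$-approximate maximum cut in expectation. Such an approximation was shown to be NP-hard under the Unique Games Conjecture by Khot et al. [2007], and without that assumption by OpenAI [2026].*

## 7 Conclusions and Future Work

We determined the minimax static and dynamic regret of coalition formation with migration costs, up to logarithmic factors. Even when agents meet only in pairs, average regret $\varepsilon$ takes $n^{2-\Theta(\varepsilon)}$ rounds. With two coalitions, a $0.878$ fraction of the optimal satisfaction takes only $\tilde O(n)$ rounds.

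Three questions remain. Our constants in the exponent $\Theta(\varepsilon/q)$ do not match. We do not know whether a computationally unbounded learner can beat the Goemans–Williamson ratio in $n^{1+o(1)}$ rounds. Finally, our lower bound uses coalitions of polynomial size, and the learning time may be much shorter when coalitions must be small.
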